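# Recognizing Admissible CTL Model Updates: A Fragment Dichotomy and Undecidability up to Bisimulation

Claude

*Autonomous unpublished manuscript*

## Abstract

An update of a Kripke model is admissible if it satisfies a given formula of Computation Tree Logic (CTL) and changes the model minimally. Zhang and Ding proved that recognizing admissible updates is co-NP-complete when the formula is part of the input. We strengthen this theorem, using their closeness ordering on finite total models. We first show that hardness already holds for a fixed formula without nested temporal operators. We then classify all fragments given by a set of operators and a nesting depth, with negation confined to propositional formulas. Every fixed formula is tractable if only EX and EF are allowed, or if only EX, EF, AX and AG are allowed and not nested. Every other fragment contains a fixed formula whose problem is co-NP-complete. Next we show that the problem becomes undecidable when the proposed result is specified only up to bisimulation, even for one fixed formula and one fixed result with six states. Finally, we extend the classification to committed updates, and prove that recognizing them is EXPTIME-complete when the formula is part of the input.

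## 1. Introduction

When a model checker refutes a specification, the designer has to change the system, preferably as little as possible. Buccafurri, Eiter, Gottlob, and Leone (1999) studied repairs that add and delete transitions. Zhang and Ding (2008) also allowed states to be added, deleted and relabeled. They ordered the resulting models by closeness to the original, and called the closest models of the specification *admissible*.

Their general complexity result says that, given models $M$ and $M'$ and a CTL formula $\phi$, it is co-NP-complete to decide whether $M'$ is an admissible update of $M$ by $\phi$ (Zhang & Ding, 2008, Theorem 5).

### 1.1 Motivation

The hardness proof of that theorem uses models with two states and a formula $\mathrm{EX}\psi$, where $\psi$ encodes a propositional validity problem. In verification, however, the model is usually large and the specification short. The theorem leaves open whether admissibility can be checked in polynomial time for each fixed specification.

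It also assumes that $M'$ is given state by state. A designer may know only how the repaired system should behave, and CTL itself cannot separate bisimilar models. So we should also ask whether a proposed *behaviour* is that of some admissible update.

To our knowledge, related work settles neither question. Carrillo and Rosenblueth (2014) developed another update algorithm. Attie and Saklawi (2007) proved that deciding the existence of a satisfying substructure is NP-complete. Fröhlich and Meier (2024) studied the existence and enumeration of satisfying submodels for CTL operator fragments. These hardness results take the formula as input and impose no minimality.

Fixed constraints are a standard setting for database repairs. There, repair checking can be co-NP-complete (Afrati & Kolaitis, 2009), and querying all repairs can be undecidable (ten Cate, Fontaine, & Kolaitis, 2015). Minimizing binary relations also causes undecidability in description logics (Bonatti, Lutz, & Wolter, 2009; Di Stefano, Manière, Ortiz, & Šimkus, 2025).

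The construction of Di Stefano et al. is the closest to our undecidability proof, and we use two ideas that appear in it. A grid point chooses its tile by an edge to a named element, and a defective grid is exposed by a smaller model. Our problem has an additional obstacle: the entire behaviour of the minimal model is prescribed, so no CTL formula can read the tiling from it. Our two main reductions also use the saturation technique of Eiter and Gottlob (1995).

### 1.2 Contributions of This Paper

We work with finite total models and Zhang and Ding's ordering, and prove the following.

1. Admissibility checking is co-NP-complete for fixed formulas, including formulas in Zhang and Ding's unnested class **AEClass** (Theorem 1). For every operator set and nesting depth, with negation confined to propositional formulas, we either exhibit such a formula or prove that all fixed formulas are tractable (Theorems 2 and 3). This classifies fragments, rather than individual formulas.

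2. There are a fixed formula and a fixed six-state model $K$ for which it is undecidable whether a given model has an admissible update bisimilar to $K$ (Theorem 4). The same holds for simulation equivalence and trace equivalence.

3. The classification also holds for *committed* updates, which retain as many reachable states as possible. With the formula in the input, recognizing them is EXPTIME-complete (Theorem 5). Hence the co-NP bound stated by Zhang and Ding (2008, Theorem 9) fails for the definition as written, unless co-NP = EXPTIME.

Section 2 recalls the definitions, and Section 3 describes the models that are closer than a given update. Sections 4, 5 and 6 prove the three contributions in turn. Section 7 lists open problems.

## 2. Preliminaries

### 2.1 CTL Syntax and Semantics

**Definition 1.** A *model* over a finite set $AP$ of atoms is a tuple $M=(S,R,L,s_0)$. Here $S$ is a finite set of states, $R\subseteq S\times S$ is a set of edges, $L:S\to 2^{AP}$ is a labeling, and $s_0\in S$ is the initial state. We require $R$ to be *total*: every state has a successor.

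The components of another model $N$ are written $S_N,R_N,L_N$. The set of states reachable from its initial state is $RS(N)$.

CTL extends propositional logic by the operators EX, AX, EF, AF, EG, AG, EU and AU, with their usual semantics over infinite paths (Clarke, Grumberg, & Peled, 1999). We write $M\models\phi$ if $\phi$ holds at $s_0$. Model checking takes polynomial time, and bisimilar models satisfy the same formulas. Satisfiability is EXPTIME-complete, and every satisfiable formula has a finite model (Fischer & Ladner, 1979; Emerson & Halpern, 1985).

**Definition 2.** Let $T$ be a set of temporal operators and $d\in\{1,2,\ldots,\infty\}$. The fragment $\mathrm{CTL}(T,d)$ consists of the formulas built from propositional formulas by $\wedge$, $\vee$ and the operators in $T$, with temporal nesting depth at most $d$. **AEClass** consists of the $\wedge,\vee$-combinations of formulas that apply one temporal operator to propositional arguments.

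For propositional $\alpha$, we use $\alpha\to\psi$ as an abbreviation of $\neg\alpha\vee\psi$.

### 2.2 Minimal Change

The following notions are due to Zhang and Ding (2008). They record the initial state by an edge from a dummy state $\sharp$, so that moving it counts as deleting one edge and adding another. Write $R^\sharp=R\cup\{(\sharp,s_0)\}$, and likewise for other models. The five kinds of change from $M$ to $N$ are measured by

$$
\begin{aligned}
\mathit{Diff}_1(M,N)&=R_N^\sharp-R^\sharp, & \mathit{Diff}_2(M,N)&=R^\sharp-R_N^\sharp,\\
\mathit{Diff}_3(M,N)&=\{s\in S\cap S_N\mid L(s)\ne L_N(s)\},\\
\mathit{Diff}_4(M,N)&=S_N-S, & \mathit{Diff}_5(M,N)&=S-S_N.
\end{aligned}
$$

States in $S$ are *old*, and all others are *new*. The symbol $\triangle$ denotes symmetric difference.

**Definition 3 (Closeness ordering).** $N\le_M N'$ holds if

1. $\mathit{Diff}_i(M,N)\subseteq \mathit{Diff}_i(M,N')$ for $i=1,\ldots,5$; and
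2. if $\mathit{Diff}_3(M,N)=\mathit{Diff}_3(M,N')$, then $L(s)\triangle L_N(s)\subseteq L(s)\triangle L_{N'}(s)$ for every $s$ in this set.

We write $N<_M N'$ if $N\le_M N'$ and $N'\not\le_M N$.

**Definition 4 (Admissible update).** $M'$ is an *admissible update* of $M$ by $\phi$ if $M'\models\phi$ and no model $N<_M M'$ satisfies $\phi$.

For a fixed $\phi$, let $\mathrm{ADM}(\phi)$ be the problem of deciding this, given $M$ and $M'$.

## 3. Semantic Properties

To test a candidate $M'=(S',R',L',s_0')$, we need a convenient description of the models below it.

**Proposition 1.** *The inclusions $\mathit{Diff}_i(M,N)\subseteq\mathit{Diff}_i(M,M')$ for $i=1,2,4,5$ hold iff the initial state of $N$ is $s_0$ or $s_0'$ and*

$$S\cap S'\subseteq S_N\subseteq S\cup S',\qquad R\cap R'\subseteq R_N\subseteq R\cup R'. \tag{1}$$

*If $N\le_M M'$, then $N<_M M'$ iff $N$ and $M'$ differ in something other than the labels of new states.*

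**Proof:** The first assertion rewrites the four inclusions. For the second, $N\le_M M'$ and $M'\le_M N$ hold together iff the five difference sets coincide and the relabeled states have the same labels in both models. This means that the two models have the same states, edges, initial state and labels on old states. □

**Definition 5 (Box).** A *box* consists of sets $S^-,S^+$ of states, sets $R^-,R^+$ of edges, a state $r$, and a consistent conjunction of literals $\Lambda(s)$ for each $s\in S^+$. A label is *allowed* at $s$ if it satisfies $\Lambda(s)$. The *members* of the box are the models $N$ with initial state $r$ and allowed labels such that $S^-\subseteq S_N\subseteq S^+$ and $R^-\subseteq R_N\subseteq R^+$.

**Proposition 2.** *From $M$ and $M'$ one can compute in polynomial time a list of boxes whose members are exactly the models $N<_M M'$.*

**Proof:** Put $D=\mathit{Diff}_3(M,M')$. Each box starts from the bounds (1) and a choice of $r\in\{s_0,s_0'\}$. New states may have any label, and each $s\in S-D$ must have the label $L(s)$. We complete this in two ways.

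In a box of the first kind, one chosen $s\in D$ must have the label $L(s)$, and the other states of $D$ are unrestricted. These boxes cover exactly the models $N\le_M M'$ with $\mathit{Diff}_3(M,N)\subsetneq D$. All such models are strictly closer than $M'$.

In a box of the second kind, $\Lambda(s)$ fixes the atoms on which $L(s)$ and $L'(s)$ agree, for each $s\in D$. We also choose one item on which $M$ and $M'$ differ, and require it to be as in $M$. An item is the presence of a state, the presence of an edge, the initial state, or the value of one atom at one state of $D$.

By Proposition 1, every member of such a box is strictly closer than $M'$. Conversely, let $N<_M M'$ with $\mathit{Diff}_3(M,N)=D$. Then $N$ meets the label conditions by Definition 3(2). It differs from $M'$ on some item, and it must agree with $M$ on that item. □

## 4. Computational Properties

We first construct hard formulas for six of the eight operators. We then give polynomial algorithms for all fragments that these constructions leave out.

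### 4.1 The General Complexity Result

Let $\Gamma$ be a CNF formula with exactly three literal occurrences in each clause, repetitions allowed. By adding clauses $x\vee\neg x\vee x$, we may assume that every variable occurs with both signs. Let $\Omega$ be the set of literal occurrences. We define three conditions on a set $Y\subseteq\Omega$:

- $F_0(Y)$: $Y=\Omega$.
- $F_1(Y)$: $Y$ meets every clause.
- $F_2(Y)$: for each variable, $Y$ contains all its positive occurrences or all its negative occurrences.

If an assignment satisfies $\Gamma$, its true and false occurrences form a partition $Y_1,Y_2$ of $\Omega$ with $F_1(Y_1)$ and $F_2(Y_2)$. Conversely, suppose that disjoint sets $Y_1,Y_2$ have these properties. By $F_2$, some assignment has all its false occurrences in $Y_2$. It makes every occurrence in $Y_1$ true, so it satisfies $\Gamma$.

The next lemma expresses the three conditions by fixed formulas. In it, $k\in\{0,1,2\}$, and $\alpha$ ranges over $p\wedge q$, $p\vee q$, $p\wedge\neg q$ and $q\wedge\neg p$.

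**Lemma 1.** *Let $Q\in\{\mathrm{AX},\mathrm{AG},\mathrm{EG},\mathrm{EU},\mathrm{AF},\mathrm{AU}\}$. There are formulas $\tau_k(\alpha)$, independent of $\Gamma$, whose only temporal operator is $Q$. They have depth two for AX and AG, and are in **AEClass** otherwise.*

*From $\Gamma$ one can compute in polynomial time a model $M=(S,R,L,r)$ with $\Omega\subseteq S$ and $|S|+|R|=O(|\Omega|)$, in which no label contains $p$ or $q$. Every model $N$ obtained from $M$ by relabeling states of $\Omega$ has these properties:*

- *(a) If only $p$ and $q$ are changed, then $N\models\tau_k(\alpha)$ iff $F_k(\{o\in\Omega\mid L_N(o)\models\alpha\})$.*
- *(b) If some $o\in\Omega$ keeps its label, then $N\not\models\tau_0(\alpha)$, whatever the other labels on $\Omega$ are.*
- *(c) A designated state $z\notin\Omega$ is reachable, has itself as its only successor, and falsifies $\tau_0(\alpha)$.*

**Proof:** *Case 1: $Q$ is AX or AG.* Take a state $r$ labeled $\{t_0\}$, a state labeled $\{t_1\}$ for each clause, a state labeled $\{t_2\}$ for each variable, and a state $z$ labeled $\emptyset$. Each $o\in\Omega$ is a state carrying two atoms: $\mathit{pos}$ or $\mathit{neg}$ for its sign, and $n_1$, $n_2$ or $n_3$ for its position in its clause.

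Edges lead from $r$ to all clause and variable states, from each of these to its occurrences, and from every occurrence and $z$ itself to $z$. Put

$$
\begin{aligned}
\tau_0(\alpha)&=t_0\wedge Q\,Q((\mathit{pos}\vee\mathit{neg})\to\alpha),\\
\tau_1(\alpha)&=Q\big(t_1\to \textstyle\bigvee_{j=1}^3 Q(n_j\to\alpha)\big),\\
\tau_2(\alpha)&=Q\big(t_2\to (Q(\mathit{pos}\to\alpha)\vee Q(\mathit{neg}\to\alpha))\big).
\end{aligned}
$$

The occurrences reachable from a clause or variable state are exactly its successors, and every occurrence is two steps from $r$. This gives (a). An unchanged occurrence satisfies $(\mathit{pos}\vee\mathit{neg})\wedge\neg\alpha$, which gives (b). Property (c) holds because $z$ falsifies $t_0$.

For the other cases we use the series-parallel representation of monotone formulas (Shannon, 1938). Each $F_k$ is an $\wedge,\vee$-formula containing each test "$o\in Y$" once. Its *network* is built recursively:

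- A test becomes a path consisting of an auxiliary source, the state $o$, and an auxiliary sink.
- A conjunction joins the networks of its parts in series, by edges from sinks to sources.
- A disjunction joins them in parallel, between a fresh auxiliary source and sink.

The network is acyclic and has linear size. By induction, the formula holds of $Y$ iff some source-to-sink path has all its occurrences in $Y$.

We shall use three networks, numbered $0,1,2$, that share only the states in $\Omega$. These states are labeled $\emptyset$, and the auxiliary states of network $k$ are labeled $\{t_k\}$. The initial state $r$ has edges to the three sources. No edge joins two occurrences, so a path can leave network $k$ for another network only by visiting an auxiliary state of the latter.

*Case 2: $Q$ is EG or EU.* Use the networks of $F_0,F_1,F_2$, and label $r$ by $\{t_0,t_1,t_2\}$. Add a state $y$ labeled $\{e,t_0,t_1,t_2\}$ and a state $z$ labeled $\{e\}$. Both have loops, and each sink has edges to both. According to $Q$, put

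$$\tau_k(\alpha)=\mathrm{EG}(t_k\vee\alpha)\qquad\text{or}\qquad \tau_k(\alpha)=\mathrm{E}[\gamma\,\mathrm{U}\,(e\wedge t_0)]\wedge \mathrm{E}[\gamma\,\mathrm{U}\,(e\wedge\neg t_0)],$$

where $\gamma=(t_k\vee\alpha)\wedge\neg e$.

Auxiliary states of the other networks falsify both $t_k\vee\alpha$ and $e$, so no witness path visits them. Under the hypothesis of (a), a witness therefore crosses network $k$ through occurrences satisfying $\alpha$. Conversely, such a crossing extends to $y$ and to $z$. This proves (a), and (c) follows from the label of $z$.

For (b), note that network 0 is a single path through all of $\Omega$. An EG-witness would have to follow it through the unchanged occurrence, which is impossible. For EU, let $w$ be the first state on this path that falsifies $\gamma$. It exists because of the unchanged occurrence. All earlier states falsify $e$, so witnesses for both conjuncts must end at $w$. But $w$ cannot satisfy both $t_0$ and $\neg t_0$.

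*Case 3: $Q$ is AF or AU.* Use the networks of the duals of $F_0,F_1,F_2$, obtained by exchanging $\wedge$ and $\vee$. Each sink has an edge to a state $z$, which has a loop. Both $r$ and $z$ are labeled $\emptyset$. Put

$$\tau_k(\alpha)=\mathrm{AF}\big(\alpha\vee\textstyle\bigvee_{j\ne k}t_j\big),$$

writing $\mathrm{AF}\psi$ as $\mathrm{A}[\top\,\mathrm{U}\,\psi]$ if $Q$ is AU.

A path that visits an auxiliary state of another network fulfills the eventuality. Every remaining path crosses network $k$ and then stays in $z$. Assume the hypothesis of (a), and let $Y$ be the set of occurrences satisfying $\alpha$. Then $\tau_k(\alpha)$ holds iff every crossing meets $Y$. This says that the dual of $F_k$ is false of $\Omega-Y$, which is equivalent to $F_k(Y)$.

For (b), network 0 has a crossing whose only occurrence is the unchanged one. Property (c) is immediate. □

**Theorem 1.** *For each $Q\in\{\mathrm{AX},\mathrm{AG},\mathrm{EG},\mathrm{EU},\mathrm{AF},\mathrm{AU}\}$ there is a formula $\phi_Q$, whose only temporal operator is $Q$, such that $\mathrm{ADM}(\phi_Q)$ is co-NP-complete. It has depth two for AX and AG, and belongs to **AEClass** otherwise.*

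**Proof:** *Membership.* As in Zhang and Ding's proof, $M'$ is not admissible iff it falsifies the formula or some $N<_M M'$ satisfies it. By Proposition 1, such an $N$ has polynomial size. This argument applies to every formula.

*Hardness.* Put

$$\phi_Q=\tau_0(p\wedge q)\ \vee\ \big(\tau_0(p\vee q)\wedge\tau_1(p\wedge\neg q)\wedge\tau_2(q\wedge\neg p)\big).$$

Given $\Gamma$, take $M$ from Lemma 1. Obtain $M'$ by adding $p$ and $q$ to the label of every $o\in\Omega$. By (a), $M'\models\phi_Q$. We show that $M'$ is admissible iff $\Gamma$ is unsatisfiable.

Suppose that an assignment satisfies $\Gamma$. Obtain $N$ from $M$ by adding only $p$ to the true occurrences and only $q$ to the false ones. Then $N<_M M'$, and $N$ satisfies the second disjunct of $\phi_Q$ by (a).

Conversely, let $N<_M M'$ satisfy $\phi_Q$. Then $N$ arises from $M$ by relabeling states of $\Omega$. By (b), all of them are relabeled, so Definition 3(2) applies. Each occurrence has thus received a nonempty subset of $\{p,q\}$, and nothing else has changed. Since $N\ne M'$, the first disjunct fails by (a). Hence the second holds, and gives disjoint sets satisfying $F_1$ and $F_2$. So $\Gamma$ is satisfiable. □

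The reduction also determines the order of the exponent. Let $n$ count the states and edges of $M$ and $M'$. For a fixed formula, exhaustive search through the boxes takes time $2^{O(n)}$, up to a polynomial factor. Under the Exponential Time Hypothesis, 3SAT with $m$ clauses has no $2^{o(m)}$ algorithm (Impagliazzo, Paturi, & Zane, 2001). Our models have $O(m)$ states and edges, so under this hypothesis $\mathrm{ADM}(\phi_Q)$ has no $2^{o(n)}$ algorithm.

Relabeling is not the only source of hardness.

**Corollary 1.** *For some fixed formula, admissibility checking is co-NP-complete on updates that only add edges. The same holds, with another formula, on updates that only delete edges.*

**Proof:** Extend the model of Case 1 by two states with loops, labeled $\{p\}$ and $\{q\}$, and call the result $M$. Let $M'$ add edges from every occurrence to both states. In $\phi_{\mathrm{AX}}$, replace $p$ and $q$ by $\mathrm{EX}p$ and $\mathrm{EX}q$. The models $N\le_M M'$ now correspond to the ways of giving each occurrence a subset of $\{p,q\}$, and the preceding proof applies. For deletions, exchange $M$ and $M'$, and use $\mathrm{AX}\neg p$ and $\mathrm{AX}\neg q$ instead. □

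### 4.2 The Tractable Fragments

**Theorem 2.** *$\mathrm{ADM}(\phi)$ is in P for every fixed $\phi$ in $\mathrm{CTL}(\{\mathrm{EX},\mathrm{EF}\},\infty)$ or in $\mathrm{CTL}(\{\mathrm{EX},\mathrm{EF},\mathrm{AX},\mathrm{AG}\},1)$.*

**Proof:** By Proposition 2, it suffices to decide whether a box has a member satisfying $\phi$.

Repeatedly remove from $R^+$ the edges with an endpoint outside $S^+$, and from $S^+$ the states with no successor in $R^+$. No member is lost, because models are total. If afterwards $S^-\cup\{r\}\not\subseteq S^+$ or $R^-\not\subseteq R^+$, the box is empty. Otherwise $(S^+,R^+)$ is total. Only the atoms of $\phi$ matter, so we need consider only a bounded number of allowed labels at each state.

We use the following fact.

> *Claim.* Let $\chi\in\mathrm{CTL}(\{\mathrm{EX},\mathrm{EF}\},\infty)$ hold at a state $s$ of $N$. There is a set $W$ of at most $|\chi|$ states of $N$ such that $\chi$ holds at $s$ in every model that contains the states and edges of $N$ and agrees with $L_N$ on $W$.

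The claim follows by induction. For a propositional formula take $\{s\}$. For a conjunction take the union of the two sets, and for a disjunction take the set of a true disjunct. For $\mathrm{EX}\chi'$ and $\mathrm{EF}\chi'$ take the set for $\chi'$ at a witnessing state.

*Case 1: $\phi$ uses only EX and EF.* Try every $W\subseteq S^+$ of size at most $|\phi|$ and every allowed labeling of $W$. Give the other states arbitrary allowed labels, and check $\phi$ at $r$ on the graph $(S^+,R^+)$. Every model tried is a member. By the claim, one of them satisfies $\phi$ if any member does.

*Case 2: $\phi$ has depth one.* Then $\phi$ is equivalent to a fixed disjunction of formulas

$$\psi=\chi\wedge\mathrm{AX}\beta\wedge\mathrm{AG}\gamma,$$

where $\beta,\gamma$ are propositional and $\chi$ uses only EX and EF. We treat each $\psi$ separately.

Try every $W\subseteq S^+$ of size at most $|\chi|$ and every allowed labeling of $W$. Extend it to an allowed labeling $L^*$ of $S^+$ as follows. At each other state, satisfy $\beta\wedge\gamma$ if possible. Failing that, satisfy $\gamma$ if possible.

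Call $(s,t)\in R^+$ *usable* unless $s=r$ and $L^*(t)\not\models\beta$. Call $G\subseteq S^+$ *safe* if, for every $s\in G$:

- $L^*(s)\models\gamma$;
- some usable edge leads from $s$ into $G$; and
- every edge of $R^-$ leaving $s$ is usable and leads into $G$.

Unions of safe sets are safe. The largest safe set $G$ is found by starting from $S^+$ and repeatedly deleting states that violate a condition.

Let $N^*$ have states $S^+$, labeling $L^*$ and initial state $r$. Its edges are the usable edges inside $G$, together with all edges of $R^+$ that leave states outside $G$. This model is a member of the box. We accept if $N^*\models\psi$ for some trial.

It remains to show that we accept whenever a member $N$ satisfies $\psi$. Apply the claim to $\chi$ and the reachable part of $N$, and consider the trial with the resulting $W$, labeled as in $N$. By the choice of $L^*$, all states of $RS(N)$ still satisfy $\gamma$, and all successors of $r$ in $N$ still satisfy $\beta$. Since $N$ is total and contains $R^-$, the set $RS(N)$ is safe.

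Thus $RS(N)\subseteq G$, and $N^*$ contains all reachable edges of $N$. The claim gives $N^*\models\chi$, and $r\in G$ gives $N^*\models\mathrm{AX}\beta\wedge\mathrm{AG}\gamma$. □

The degree of the polynomial depends on $\phi$. Theorem 2 covers each formula $\mathrm{EX}\psi$ used in Zhang and Ding's reduction, so none of those formulas is hard on its own, unless P = NP.

**Theorem 3.** *The following table classifies all fragments $\mathrm{CTL}(T,d)$. An entry "P" means that $\mathrm{ADM}(\phi)$ is in P for every $\phi$ in the fragment. An entry "co-NP-complete" means that it is in co-NP for every such $\phi$ and co-NP-hard for some.*

| Operator set $T$ | $d=1$ | $d\ge2$ |
|---|---|---|
| $T\subseteq\{\mathrm{EX},\mathrm{EF}\}$ | P | P |
| $T\subseteq\{\mathrm{EX},\mathrm{EF},\mathrm{AX},\mathrm{AG}\}$, containing AX or AG | P | co-NP-complete |
| $T$ contains EG, EU, AF or AU | co-NP-complete | co-NP-complete |

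**Proof:** Theorem 2 gives the entries "P", and Theorem 1 and its membership argument give the others. □

## 5. Admissibility up to Bisimulation

We now regard the proposed result as a description of behaviour. This changes the problem, as a small example shows.

**Example 1.** Let $M$ consist of a state $s$ with a loop and the empty label, and let $\phi=p$. Relabeling $s$ by $\{p\}$ gives an admissible update $M_1$. Let $M_2$ also give $s$ a new successor, with a loop and the label $\{p\}$. Then $M_2$ is not admissible, but it is bisimilar to the admissible model $M_1$. □

Call a relation $\approx$ on models *behavioural* if bisimilar models are related, and related models have the same set of labels on their reachable states. Examples are bisimilarity, simulation equivalence and trace equivalence.

### 5.1 The Construction

A *domino system* is a triple $\mathcal D=(\Theta,H,V)$, where $\Theta$ is a finite set and $H,V\subseteq\Theta^2$. A *periodic tiling* is a map $\theta:\mathbb Z_n^2\to\Theta$, for some $n\ge1$, such that for all $i,j$,

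$$(\theta(i,j),\theta(i+1,j))\in H\quad\text{and}\quad(\theta(i,j),\theta(i,j+1))\in V.$$

The halting problem many-one reduces to the existence of a periodic tiling (Gurevich & Koryakov, 1972; see also Kari, 2025).

The intended update builds a torus of new states, each with an edge to an old state that represents a tile. It also deletes the edges that distinguish the tiles from each other. The tiling is then invisible in the updated model. A closer model can restore these edges, however, and so can expose any error in the tiling.

**The fixed model.** We use nineteen atoms:

- the six members of $\Sigma=\{c_0,c_1,c_2,z_0,z_1,z_2\}$;
- the eleven *markers* $a_1,a_2,a_3,a_4$, $m$, and $w_x$ for $x\in\Sigma$;
- two further atoms $\ell$ and $b$.

A state has *colour* $x$ if its label is $\{x\}$. In the formulas of this section, $x$ abbreviates the propositional formula saying that the label is exactly $\{x\}$. Subscripts of $c$ and $z$ are taken modulo 3.

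The model $K$ has state set $\Sigma$, with each state coloured by itself, and initial state $c_0$. Its successor sets are

$$\mathit{succ}(c_i)=\{c_i,c_{i+1},z_i\},\qquad \mathit{succ}(z_i)=\{z_i\}.$$

**The fixed formula.** We start with a characteristic formula of $K$, in the sense of Browne, Clarke, and Grumberg (1988):

$$\sigma=c_0\wedge\mathrm{AG}\bigwedge_{x\in\Sigma}\Big(x\to\Big(\bigwedge_{y\in\mathit{succ}(x)}\mathrm{EX}y\ \wedge\ \mathrm{AX}\bigvee_{y\in\mathit{succ}(x)}y\Big)\Big).$$

If $N\models\sigma$, every reachable state has a colour in $\Sigma$, and relating each such state to its colour gives a bisimulation with $K$.

Put $c=c_0\vee c_1\vee c_2$ and $\mathit{old}=\bigwedge_{j=1}^4\mathrm{EX}a_j$. Define

$$
\begin{aligned}
\varepsilon_1&=\mathit{old}\wedge\textstyle\bigvee_{x\in\Sigma}(x\wedge\mathrm{EX}w_x),\\
\varepsilon_2&=\mathrm{EX\,EX}c_0\wedge\mathrm{EX\,EX}c_1\wedge\mathrm{EX\,EX}c_2\wedge\mathrm{EX\,EX}b,\\
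\varepsilon_3&=c\wedge\mathrm{EX}\big(\mathit{old}\wedge\mathrm{EX}(\ell\wedge\mathrm{AX\,EX}m)\big)\wedge\mathrm{EX}\big(c\wedge\mathrm{EX}(\mathit{old}\wedge\mathrm{AX}\neg m)\big),\\
\phi_*&=\sigma\vee\mathrm{EF}(\varepsilon_1\vee\varepsilon_2\vee\varepsilon_3).
\end{aligned}
$$

The formulas $\varepsilon_1,\varepsilon_2,\varepsilon_3$ will detect, respectively, a relabeled old state, a defective grid, and incompatible neighbouring tiles.

**The input model.** The model $M_{\mathcal D}$ has the following states:

- an initial state $s_0$ with the empty label;
- two *marker states* of each marker colour;
- a *tile state* $(t,i)$ of colour $z_i$, for each $t\in\Theta$ and $i\in\mathbb Z_3$;
- a *list state* $\ell_h$ of colour $\ell$, for each tile state $h$.

Its edges are these:

1. Every state has edges to all states coloured $a_1,a_2,a_3,a_4$ or $m$.
2. For each $x\in\Sigma$, every state not of colour $x$ has edges to both states of colour $w_x$.
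3. For each tile state $h$, there are edges $(s_0,h)$, $(h,h)$ and $(h,\ell_h)$.
4. The state $\ell_{(t,i)}$ has an edge to $(t',i+1)$ if $(t,t')\in H$, and to $(t',i)$ if $(t,t')\in V$.

For the next two lemmas, write $M=M_{\mathcal D}=(S,R,L,s_0)$.

### 5.2 The Undecidability Result

**Lemma 2.** *If $\mathcal D$ has a periodic tiling, then some admissible update of $M$ by $\phi_*$ satisfies $\sigma$.*

**Proof:** Let $\theta:\mathbb Z_n^2\to\Theta$ be a tiling. By repeating it, we may assume that 3 divides $n$. Obtain $N$ from $M$ as follows.

Add a new *grid state* $u_{i,j}$ of colour $c_i$ for each $(i,j)\in\mathbb Z_n^2$, and make $u_{0,0}$ initial. Give $u_{i,j}$ edges to $u_{i+1,j}$, to $u_{i,j+1}$, and to the tile state $(\theta(i,j),i\bmod 3)$. From every tile state used in this way, delete all outgoing edges except its loop. Then $N\models\sigma$.

Let $N^*\le_M N$ satisfy $\phi_*$. By Definition 3 and Proposition 1, $N^*$ contains all old states with their original labels. Its edges leaving old states are edges of $M$, and it retains all edges leaving list states. Its new states are grid states, possibly relabeled. They have at most three successors, so none satisfies $\mathit{old}$.

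We check that the three error formulas fail everywhere in $N^*$.

- A state satisfying $\varepsilon_1$ would be old. But an old state of colour $x$ has no successor of colour $w_x$.

- The colours $c_0,c_1,c_2,b$ occur only on new states, and no edge leads from an old state to a new one. A state satisfying $\varepsilon_2$ would thus be some $u_{i,j}$ that reaches four distinct grid states by paths of length two. Only $u_{i+2,j}$, $u_{i+1,j+1}$ and $u_{i,j+2}$ are available.

- A state $u$ satisfying $\varepsilon_3$ is a grid state. Its successor satisfying $\mathit{old}$ is its tile state $h$, so $\ell_h$ satisfies $\mathrm{AX\,EX}m$. The last conjunct gives a grid successor of $u$ whose tile state $h'$ satisfies $\mathrm{AX}\neg m$. Since $\theta$ is a tiling, $(\ell_h,h')$ is an edge of $M$, and hence of $N^*$. This is a contradiction.

So $N^*\models\sigma$. Its initial state has colour $c_0$ and must therefore be $u_{0,0}$.

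Consider a reachable grid state satisfying $c$. By $\sigma$, it has three successors of different colours, two of which satisfy $c$. It therefore retains all three edges, and both its grid successors satisfy $c$. By induction, all grid states are reachable and all their edges are present.

Every used tile state is then reachable, and $\sigma$ forbids restoring any of its deleted edges. Thus $N^*$ equals $N$ except possibly for labels of new states. By Proposition 1, $N^*\not<_M N$. Hence $N$ is admissible. □

**Lemma 3.** *If some admissible update of $M$ by $\phi_*$ satisfies $\sigma$, then $\mathcal D$ has a periodic tiling.*

**Proof:** Let $N$ be such an update. Call its reachable states satisfying $c$ *cells*. By $\sigma$, every path from the initial state to a cell consists of cells.

*Step 1: Every reachable old state keeps its label.* Suppose that a reachable old state $u$ has colour $x\in\Sigma$ in $N$ but not in $M$. Form $N^*$ from $N$ by restoring all deleted states and edges, and the original labels of all old states other than $u$. Then $N^*\le_M N$.

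Each marker colour occurs on a marker state other than $u$, so $u$ satisfies $\varepsilon_1$ in $N^*$. Hence $N^*\models\phi_*$. The colour $a_1$ is reachable in $N^*$ but not in $N$, and no new state was relabeled. Proposition 1 gives $N^*<_M N$, contradicting admissibility.

It follows that all cells are new, and that every reachable old state of colour $z_i$ is a tile state $(t,i)$.

*Step 2: A cell of colour $c_i$ has exactly one successor of each of the colours $c_{i+1}$, $c_i$ and $z_i$.* These successors exist by $\sigma$. If two successors had the same colour, deleting the edge to one of them would preserve totality and $\sigma$. That edge leaves a new state, so deleting it would give a strictly closer model.

For a cell $u$, denote these three successors by $f(u)$, $g(u)$ and $\rho(u)$, in that order.

*Step 3: For every cell $u$, we have $f(g(u))=g(f(u))$, and $\rho(f(u))$ is old.* Suppose not. If the equation fails, let $v=g(f(u))$. Otherwise let $v=\rho(f(u))$. In either case $v$ is new. It differs from $g(g(u))$, $f(g(u))$ and $f(f(u))$, which between them have all three colours $c_0,c_1,c_2$.

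Recolour $v$ by $b$, and delete the edge $(u,\rho(u))$. The result is total. It is strictly closer to $M$, because it lacks an added edge and otherwise differs from $N$ only in the label of a new state.

The state $u$ is still reachable. Since $f(u)\ne u$, it still reaches each of the four states above in two steps. So $u$ satisfies $\varepsilon_2$, contradicting admissibility.

Let $C$ be the image of $f$. It is nonempty, and it is closed under $f$ and $g$ because these maps commute. For $u\in C$ of colour $c_i$, Steps 1 and 3 give $\rho(u)=(t(u),i)$ for some $t(u)\in\Theta$.

*Step 4: If $u\in C$ and $v\in\{f(u),g(u)\}$, then $(\ell_{\rho(u)},\rho(v))\in R$.* Suppose not. Form $N^*$ with state set $S\cup S_N$ and the initial state of $N$. New states keep their labels and outgoing edges from $N$. Old states receive exactly their labels and outgoing edges from $M$, except that we omit the two edges from $\rho(v)$ to the marker states of colour $m$.

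These two edges are also absent from $N$. Otherwise Step 1 would give a reachable state of colour $m$ in $N$, contrary to $\sigma$. Hence $N^*\le_M N$. The cells are still reachable, and $a_1$ has become reachable, so $N^*<_M N$ as in Step 1.

In $N^*$, both $\rho(u)$ and $\rho(v)$ satisfy $\mathit{old}$. The state $\rho(v)$ is the only old state falsifying $\mathrm{EX}m$, and by assumption it is not a successor of $\ell_{\rho(u)}$. So $\ell_{\rho(u)}$ satisfies $\mathrm{AX\,EX}m$. Thus $u$ satisfies $\varepsilon_3$, again contradicting admissibility.

*Step 5: The tiling.* By Step 4, every $u\in C$ satisfies

$$(t(u),t(f(u)))\in H\quad\text{and}\quad(t(u),t(g(u)))\in V.$$

As $C$ is finite, some $n\ge1$ satisfies $f^{2n}=f^n$ and $g^{2n}=g^n$ on $C$. Take any $u\in C$ and put $u^*=f^ng^n(u)$. By commutation, both $f^n$ and $g^n$ fix $u^*$. Therefore $\theta(i,j)=t(f^ig^j(u^*))$ is well defined on $\mathbb Z_n^2$, and it is a periodic tiling. □

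**Theorem 4.** *Let $\approx$ be any behavioural relation. Given a model $M$, it is undecidable whether some admissible update $N$ of $M$ by the fixed formula $\phi_*$ satisfies $N\approx K$. This problem is complete for the recursively enumerable sets.*

**Proof:** Let $N\models\phi_*$. If $N\models\sigma$, then $N$ is bisimilar to $K$, so $N\approx K$. If $N\not\models\sigma$, then some $\varepsilon_i$ holds at a reachable state. In that case the colour $a_1$ or $b$ is reachable, so $N\not\approx K$.

The problem therefore asks whether some admissible update satisfies $\sigma$. It is recursively enumerable, because we can enumerate finite models and test both conditions. By Lemmas 2 and 3, the map $\mathcal D\mapsto M_{\mathcal D}$ reduces the periodic tiling problem to it. □

So the co-NP bound for a result given exactly has no computable counterpart for a result given up to bisimulation. The proof also limits what can be inferred about an update.

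**Corollary 2.** *Given $M$, it is undecidable whether every admissible update of $M$ by $\phi_*$ satisfies $\mathrm{EF}(a_1\vee b)$. No computable function of the size of $M$ bounds the size of a smallest admissible update bisimilar to $K$, when one exists.*

**Proof:** A model of $\phi_*$ falsifies $\mathrm{EF}(a_1\vee b)$ iff it satisfies $\sigma$. The first problem is thus the complement of that in Theorem 4. A computable size bound would decide the latter by exhaustive search. □

## 6. Committed Updates

To reduce the number of update results, Zhang and Ding (2008, Definition 7) favour those that preserve reachable states. Given the original model $M$, put

$$\mathit{Keep}(N)=\{s\in RS(M)\cap RS(N)\mid L(s)=L_N(s)\}.$$

**Definition 6 (Committed update).** An admissible update $M'$ of $M$ by $\phi$ is *committed* if no model $N\models\phi$ has $\mathit{Keep}(M')\subsetneq\mathit{Keep}(N)$.

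Let $\mathrm{COM}(\phi)$ be the corresponding decision problem for a fixed $\phi$. The competing model $N$ need not lie between $M$ and $M'$, so Proposition 1 does not bound its size. We handle it by a satisfiability test.

**Lemma 4.** *Let $W\subseteq RS(M)$. For $s\in W$, let $\lambda_s$ be the conjunction of literals describing $L(s)$ on the atoms of $\phi$. Put $\kappa_s=\mathrm{EX\,EF}\lambda_s$ if $\lambda_s=\lambda_{s'}$ for some other $s'\in W$, and $\kappa_s=\mathrm{EF}\lambda_s$ otherwise. Then some model $N\models\phi$ has $W\subseteq\mathit{Keep}(N)$ iff $\phi\wedge\bigwedge_{s\in W}\kappa_s$ is satisfiable.*

**Proof:** Of two distinct reachable states, at least one is reachable by a path of positive length. So any such $N$ satisfies all $\kappa_s$.

Conversely, take a finite model of the conjunction whose states are all new. We can duplicate a state by adding a copy with the same label, predecessors and successors. This gives a bisimilar model. The copy is reachable if the original is reachable by a path of positive length.

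By duplication, we can choose pairwise distinct reachable states $v_s$ satisfying $\lambda_s$, one for each $s\in W$. Rename $v_s$ as $s$, and give it the label $L(s)$. No atom of $\phi$ changes its value, so the result is the required $N$. □

**Theorem 5.** *Theorem 3 remains true with $\mathrm{COM}$ in place of $\mathrm{ADM}$. If $\phi$ is part of the input, deciding whether $M'$ is a committed update of $M$ by $\phi$ is EXPTIME-complete.*

**Proof:** *Membership.* An admissible $M'$ fails to be committed iff the test of Lemma 4 succeeds for $W=\mathit{Keep}(M')\cup\{s\}$, for some $s\in RS(M)-\mathit{Keep}(M')$. These are polynomially many satisfiability tests of polynomial size. This gives the EXPTIME bound.

For a fixed $\phi$, only finitely many test formulas arise, up to the order and repetition of conjuncts. Their answers form a fixed table. Hence $\mathrm{COM}(\phi)$ is the intersection of $\mathrm{ADM}(\phi)$ with a problem in P, and the upper bounds of Theorem 3 carry over.

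*Hardness for fixed formulas.* In the reduction of Theorem 1, make $z$ the initial state of $M$, and leave $r$ as the initial state of $M'$. A model $N<_M M'$ with initial state $z$ falsifies $\phi_Q$ by Lemma 1(c). For initial state $r$, the argument is unchanged. So $M'$ is still admissible iff $\Gamma$ is unsatisfiable. Now $\mathit{Keep}(M')=RS(M)=\{z\}$, so $M'$ is committed iff it is admissible.

*Hardness with the formula in the input.* Let $\eta$ be a CTL formula and $a$ an atom not occurring in it. Let $M$ consist of one state $s$ with a loop and the label $\{a\}$. Let $M'$ change this label to $\emptyset$, and put

$$\phi=\mathrm{AG}\neg a\ \vee\ \mathrm{EX}(\neg a\wedge\eta).$$

Then $M'\models\phi$. The only strictly closer model is $M$, which falsifies $\phi$. So $M'$ is admissible, and $\mathit{Keep}(M')=\emptyset$.

If $\eta$ is unsatisfiable, no model of $\phi$ has a reachable state satisfying $a$, and $M'$ is committed. If $\eta$ is satisfiable, take a model of it on new states, with $a$ false everywhere. Add $s$, labeled $\{a\}$, with an edge to its initial state, and make $s$ initial. The result satisfies $\phi$ and keeps $s$, so $M'$ is not committed. Thus $M'$ is committed iff $\eta$ is unsatisfiable. □

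Zhang and Ding (2008, Theorem 9) state that the last problem is co-NP-complete. Their membership argument guesses the competing model without bounding its size. Theorem 5 shows that this gap cannot be closed unless co-NP = EXPTIME, although their upper bound is correct for each fixed formula.

## 7. Concluding Remarks

We have shown that the co-NP-hardness of admissibility checking persists for fixed formulas, and have identified the fragments $\mathrm{CTL}(T,d)$ in which it does. We have also shown that the problem is undecidable up to bisimulation, and determined the complexity of recognizing committed updates. Two questions remain open.

- *Individual unnested formulas.* Theorem 3 does not say which formulas of a hard fragment are tractable. A criterion for individual formulas of **AEClass** would be useful to an implementation.

- *Decidable fragments up to bisimulation.* If no states may be added, there are finitely many candidate updates and the problem of Section 5 is decidable. With new states, our proof uses nested EX, AX, EF and AG. We do not know whether the problem is decidable for formulas in **AEClass**.

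## References

Afrati, F., & Kolaitis, P. (2009). Repair checking in inconsistent databases: Algorithms and complexity. In *Proceedings of ICDT 2009*.

Attie, P., & Saklawi, J. (2007). Model and program repair via SAT solving. arXiv:0710.3332.

Bonatti, P., Lutz, C., & Wolter, F. (2009). The complexity of circumscription in description logic. *Journal of Artificial Intelligence Research*, 35.

Browne, M., Clarke, E., & Grumberg, O. (1988). Characterizing finite Kripke structures in propositional temporal logic. *Theoretical Computer Science*, 59.

Buccafurri, F., Eiter, T., Gottlob, G., & Leone, N. (1999). Enhancing model checking in verification by AI techniques. *Artificial Intelligence*, 112, 57–104.

Carrillo, M., & Rosenblueth, D. (2014). CTL update of Kripke models through protections. *Artificial Intelligence*, 211, 51–74.

Clarke, E., Grumberg, O., & Peled, D. (1999). *Model Checking*. MIT Press.

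Di Stefano, F., Manière, Q., Ortiz, M., & Šimkus, M. (2025). Minimal model reasoning in description logics: Don't try this at home! In *Proceedings of KR 2025*. arXiv:2508.05350.

Eiter, T., & Gottlob, G. (1995). On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence*, 15.

Emerson, E. A., & Halpern, J. (1985). Decision procedures and expressiveness in the temporal logic of branching time. *Journal of Computer and System Sciences*, 30.

Fischer, M., & Ladner, R. (1979). Propositional dynamic logic of regular programs. *Journal of Computer and System Sciences*, 18.

Fröhlich, N., & Meier, A. (2024). Submodel enumeration for CTL is hard. In *Proceedings of AAAI 2024*. arXiv:2312.09868.

Gurevich, Y., & Koryakov, I. (1972). Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal*, 13.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63.

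Kari, J. (2025). *Tilings and Patterns*. Lecture notes, University of Turku.

Shannon, C. (1938). A symbolic analysis of relay and switching circuits. *Transactions of the AIEE*, 57.

ten Cate, B., Fontaine, G., & Kolaitis, P. (2015). On the data complexity of consistent query answering. *Theory of Computing Systems*, 57(4).

Zhang, Y., & Ding, Y. (2008). CTL model update for system modifications. *Journal of Artificial Intelligence Research*, 31, 113–155. arXiv:1111.0054.
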